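# Nearly optimal convergence rates for convex underestimators of polynomials

Claude

*Autonomous unpublished manuscript*

***Abstract*— Lasserre and Thanh approximate the best convex degree-$d$ underestimator of a polynomial $f$ on a box of $\mathbb R^n$ by semidefinite programs of increasing order $k$, and prove convergence without a rate. For $d\ge2$ and $k\ge C_n\deg f$, we show that the excess $L_1$-error is $O(D(\log D)^{3n+6}/k^2)$, where $D=\max(d,\deg f)$. The constant depends only on $n$ and on the Lipschitz constant of $f$. The exponent of $k$ is optimal in the worst case when $n\ge3$ and $d\ge4$. When $n\ge5$, $d\ge4$ and $k\ge C_nd$, the worst-case error over 1-Lipschitz polynomials of degree at most $d$ is $d/k^2$, up to logarithmic factors. Finally, for fixed $f$, the computed underestimators converge in $L_1$ to the convex envelope at the rate $O(1/d)$, even at the lowest order. This rate is optimal for $n\ge2$.**

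## I. Introduction

Consider the problem of minimizing a polynomial $f$ on a box $\mathbf B\subset\mathbb R^n$. Branch and bound methods such as $\alpha$BB [2] obtain lower bounds by replacing $f$ with a convex underestimator. Lasserre and Thanh [1] proposed to choose the convex underestimator $f_d^*$ of degree at most $d$ that is closest to $f$ in the $L_1$-norm. They impose underestimation and convexity through Putinar certificates [3] of degree $2k$, which gives a semidefinite program with optimal solution $f_{dk}$. Their main theorem states that, for fixed $d$,
$$e_{dk}(f):=\|f-f_{dk}\|_1-\|f-f_d^*\|_1\ \downarrow\ 0\quad\text{as }k\to\infty,$$
and that accumulation points of $(f_{dk})_k$ are optimal. It gives no rate and does not say how $k$ should grow with $d$.

Much is now known about certificates for one scalar polynomial on the box. Laurent and Slot [4] proved the rate $O(k^{-2})$ for Schmüdgen certificates. For Putinar certificates, Baldi and Slot [5] obtained $O(k^{-1})$, and Gribling, de Klerk and Vera [6] obtained $O(k^{-2}\log^3k)$. The optimal rate $\Theta(k^{-4})$ was announced, with Lean proofs, by Blomenhofer et al. [7]; its constant depends on the degree. For matrix polynomials, see Fang and Fawzi [8] on the sphere, and Helton and Nie [9] and Huang [10] on general sets. Approximation by polynomials with certified convexity is studied qualitatively by Curmei and Hall [11].

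Degree bounds of this kind can be inserted in the proof of [1], but they do not determine the rate. They also measure the Hessian by its supremum norm, which Markov's inequality only bounds by $O(d^4)$.

**Contribution.** We bound $e_{dk}(f)$ in both parameters, for the unmodified hierarchy of [1] with $d\ge2$.

- If $f$ is 1-Lipschitz and $k\ge C_n\deg f$, then $e_{dk}(f)\le C_nD(\log D)^{3n+6}/k^2$ with $D=\max(d,\deg f)$ (Theorem 1).
- For $n\ge3$ and fixed $d\ge4$, the worst-case rate is exactly $k^{-2}$, so the scalar rate of [7] does not carry over. For $n\ge5$ and $\deg f\le d$, the factor $d$ is also necessary in the worst case, up to logarithms (Theorem 2).
- For fixed $f$, the $L_1$-distance from $f_{dk}$ to the convex envelope is $O(1/d)$ at every order $k$. This is optimal for $n\ge2$ (Theorem 3).

The upper bound comes from averaging $f_d^*$ over random homotheties of the box. This preserves degree and convexity, and produces a Hessian that dominates its own local averages. We show that such a Hessian needs only a very small positivity margin to be certified. The joint lower bound comes from a norm centered just outside the box, whose rays spread a local obstruction over a large set.

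Several ingredients are borrowed. Inverting a positive polynomial kernel is the method of [8], [4]. Passing from Schmüdgen certificates on a larger box to Putinar certificates follows the strategy of [5]. Lemma 4 is a certified version of a theorem of Shvedov [13]. The lower bounds use the quartics of Ahmadi and Parrilo [12]. Estimating the multipliers of a certificate by polynomial inequalities goes back to Stengle [14], and non-SOS forms give scalar lower bounds in [7].

## II. Notation and definitions

After an affine change of variables, $\mathbf B=[-1,1]^n$. Let $g_0=1$ and $g_j=1-x_j^2$, and let $\lambda$ be the uniform probability measure on $\mathbf B$. The space of polynomials of degree at most $d$ is $\mathbb R[\mathbf x]_d$.

We write $|\cdot|$ for the Euclidean or spectral norm, $\|\cdot\|$ for its supremum on $\mathbf B$, and $\|\cdot\|_1$ for the norm of $L_1(\lambda)$. Put $L(f):=\|\nabla f\|$. Unless stated otherwise, $C,c>0$ depend only on $n$ and may change from line to line.

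Let $Q_k$ be the set of symmetric matrix polynomials
$$\sum_{j=0}^n g_j\,A_j'A_j,\qquad \deg A_0\le k,\quad \deg A_j\le k-1\ \ (j\ge1),$$
where the $A_j$ are matrix polynomials. Scalars are the case of size one. For each size, $Q_k$ is a convex cone. It is closed, because the integral of the trace on $\mathbf B$ bounds the Gram matrices. A matrix of the form $A'A$ is called SOS.

*Proposition 1 (Putinar [3]):* A polynomial that is strictly positive on $\mathbf B$ lies in $Q_k$ for some $k$.

*Proposition 2 (Ahmadi and Parrilo [12, Theorems 5.1 and 5.2]):* There are a convex quartic polynomial on $\mathbb R^3$ and a convex quartic form on $\mathbb R^4$ whose Hessians are not SOS.

We use the following classical facts [15], one variable at a time. Here $p$ is univariate of degree at most $N$, with $N\ge1$.

- *Markov and Bernstein:* $\|p'\|\le N^2\|p\|$ and $\sqrt{1-t^2}\,|p'(t)|\le N\|p\|$.
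- *Growth:* $|p(z)|\le e^{N\eta}\|p\|$ if $z\in\mathbb C$, $\eta\ge0$ and $|z-1|+|z+1|\le2\cosh\eta$.
- *Nikolskii:* $\|p\|\le CN^2\|p\|_1$, and $|p(t)|\le CN\|p\|_1$ for $|t|\le1/2$.
- *Markov–Lukács:* if $p\ge0$ on $[-1,1]$, then $p\in Q_{\lceil N/2\rceil}$.

The Chebyshev polynomials satisfy $1-T_m^2=(1-t^2)U_{m-1}^2$. For odd $m$, the polynomial $S_m(t):=T_m(t)/(mt)$ satisfies $|S_m(0)|=1$ and
$$|S_m(t)|\le\min\Big(1,\frac1{m|t|}\Big)\ \ (|t|\le1),\qquad |S_m(t)|\ge\frac2\pi\ \ \Big(|t|\le\frac1m\Big).\tag{1}$$

Finally, if $v\ge0$ is continuous and concave on a convex body $K\subset\mathbb R^n$, then
$$\max_Kv\le\frac{2^{n+1}}{\operatorname{vol}K}\int_Kv\,d\mathbf x.\tag{2}$$
Indeed, $v\ge\frac12\max v$ on the half-size copy of $K$ centered at a maximizer.

## III. Main result

### A. The hierarchy and its rate

Let $f_d^*$ maximize $\int h\,d\lambda$ over all $h\in\mathbb R[\mathbf x]_d$ that are convex on $\mathbf B$ and satisfy $h\le f$ there. It exists by [1, Lemma 1]. Call $(d,k)$ *admissible* if $d\ge2$ and $2k\ge\max(d,\deg f)$, and consider
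$$\max_{h\in\mathbb R[\mathbf x]_d}\Big\{\int_{\mathbf B}h\,d\lambda:\ f-h\in Q_k,\ \ \nabla^2h\in Q_{k-1}\Big\}.\tag{3}$$

*Lemma 1:* For admissible $(d,k)$, problem (3) is the relaxation $\mathbf P_{dk}$ of [1], and it has an optimal solution $f_{dk}$.

*Proof:* In [1] the second constraint reads
$$\mathbf y'\nabla^2h(\mathbf x)\mathbf y=\sum_{j=0}^n\theta_jg_j+\theta_{n+1}(1-|\mathbf y|^2),$$
with $\theta_j$ SOS in $(\mathbf x,\mathbf y)$ and all terms of degree at most $2k$. Setting $\mathbf y=0$ shows that every polynomial squared in a $\theta_j$ vanishes at $\mathbf y=0$. The terms of degree two in $\mathbf y$ then give $\nabla^2h\in Q_{k-1}$. The converse is immediate.

Since $1\pm\mathbf x^\alpha\in Q_k$ for $|\alpha|\le2k$, sufficiently negative constants are feasible. The feasible set is closed and (3) minimizes $\|f-h\|_1$ on it, so the optimum is attained. ∎

Thus $e_{dk}(f)=\int(f_d^*-f_{dk})\,d\lambda\ge0$. This quantity is positively homogeneous in $f$ and does not change when a constant is added to $f$.

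***Theorem 1:*** *There is $C=C(n)$ with the following property. Let $f\in\mathbb R[\mathbf x]$, let $(d,k)$ be admissible with $k\ge C\deg f$, and let $D=\max(d,\deg f)$. Then*
$$e_{dk}(f)\le C\,L(f)\,\frac{D(\log D)^{3n+6}}{k^2}.\tag{4}$$

The proof is given in Section III-E.

### B. A kernel with values in the quadratic module

Fix integers $m\ge1$ and $\ell\ge3$. Let $\xi_1,\dots,\xi_n$ be independent, with density on $[-\pi,\pi]$ proportional to the Jackson kernel
$$\Big(\frac{\sin(m\xi/2)}{m\sin(\xi/2)}\Big)^{2\ell}.$$
The fraction is at most $\pi/(m|\xi|)$ in modulus, and at least $2/\pi$ for $|\xi|\le\pi/m$. Integration gives
$$\mathbb P(m|\xi_i|>t)\le(5/t)^{2\ell-1},\qquad\text{and hence}\qquad\mathbb E(m\xi_i)^4\le C.\tag{5}$$

Let $a=(1+2/m^2)^{1/2}$. For $\mathbf x\in\mathbf B$ write $x_i=a\cos\theta_i$, put $Y_i=\cos(\theta_i+\xi_i)$, and define
$$\mathcal Jp(\mathbf x):=\mathbb E\,p(Y).$$
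In one variable, $\mathcal JT_j(x)=\mathbb E[\cos j\xi]\,T_j(x/a)$. So $\mathcal J$ maps polynomials to polynomials, fixes constants and does not raise degrees. It acts entrywise on matrices.

*Lemma 2:* If the matrix polynomial $G$ is positive semidefinite on $\mathbf B$, then $\mathcal JG\in Q_{Cm\ell}$.

*Proof:* Let $\psi$ be the density of $\xi_i$ and put $K_\phi(a\cos\theta):=\psi(\phi-\theta)+\psi(\phi+\theta)$. Then $K_\phi$ is a polynomial of degree at most $m\ell$, nonnegative on $[-a,a]$, and
$$\mathcal JG(\mathbf x)=\int_{[0,\pi]^n}G(\cos\phi_1,\dots,\cos\phi_n)\prod_iK_{\phi_i}(x_i)\,d\phi.$$
It suffices to show that the product lies in $Q_{Cm\ell}$. We have
$$a^2-t^2=\Big(1-t^2+\frac{T_m(t)^2}{m^2}\Big)+\frac{2-T_m(t)^2}{m^2}.$$
The first term is nonnegative on $\mathbb R$, because $U_{m-1}(t)^2\ge m^2$ for $|t|\ge1$. It is therefore SOS. By the Markov–Lukács theorem on $[-a,a]$, it follows that $K_\phi=\sigma_0+\sigma_1(2-T_m^2)$, with $\sigma_0,\sigma_1$ SOS of degree at most $Cm\ell$.

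By Proposition 1, each of the $2^n$ polynomials $\prod_{i\in I}(2-u_i^2)$, $I\subset\{1,\dots,n\}$, lies in $Q_C$. Substitute $u_i=T_m(x_i)$ and use $1-T_m(x_i)^2=g_iU_{m-1}(x_i)^2$. This gives $\prod_{i\in I}(2-T_m(x_i)^2)\in Q_{Cm}$. Expanding $\prod_iK_{\phi_i}(x_i)$ completes the proof. ∎

*Lemma 3:* There is $C_1=C_1(n)$ such that, for $N\ge1$ and $k\ge C_1N$:

(a) $G+2\|G\|I\in Q_k$ for every symmetric matrix polynomial $G$ of degree at most $N$;

(b) $p+C_1L(p)/k\in Q_k$ for every $p\in\mathbb R[\mathbf x]_N$ that is nonnegative on $\mathbf B$.

*Proof:* Take $\ell=3$ and the largest $m$ for which Lemma 2 gives membership in $Q_k$. The Bernstein and Markov inequalities give
$$\|G-\mathcal JG\|\le C(N/m+N^2/m^2)\|G\|\le\|G\|/2$$
when $C_1$ is large. So $\mathcal J$ is invertible in degree at most $N$, with $\|\mathcal J^{-1}\|\le2$.

For (a), apply Lemma 2 to $\mathcal J^{-1}G+2\|G\|I$. For (b), note that $\|\mathcal J^{-1}p-p\|\le2\|p-\mathcal Jp\|\le CL(p)/m$, and apply Lemma 2 to $\mathcal J^{-1}p+CL(p)/m$. ∎

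### C. Estimates for low orders

*Lemma 4:* Let $\varphi$ be 1-Lipschitz on $\mathbf B$ and let $N\ge2$. There is $h\in\mathbb R[\mathbf x]_N$ with $\|h-\varphi\|\le C/N$ and $L(h)\le C$. If $\varphi$ is convex, one may also require $\nabla^2h\in Q_{\lfloor N/2\rfloor-1}$.

*Proof:* Assume $\varphi(0)=0$. For bounded $N$ take $h=0$. Otherwise let $m$ be an odd integer, chosen below.

Extend $\varphi$ to $\mathbb R^n$ by $\min_{\mathbf z\in\mathbf B}(\varphi(\mathbf z)+|\mathbf x-\mathbf z|)$, and mollify at scale $1/m$. The result $\tilde\varphi$ is 1-Lipschitz, is within $1/m$ of $\varphi$ on $\mathbf B$, and satisfies $|\nabla^2\tilde\varphi|\le Cm$. It is convex if $\varphi$ is.

Let $\chi$ be a fixed smooth cutoff, equal to 1 on $2\mathbf B$ and supported in $3\mathbf B$. Let $K$ be the multiple of $\prod_iS_m(x_i/4)^4$ with $\int_{4\mathbf B}K=1$. By (1), $K(\mathbf x)\le C\prod_im(1+m|x_i|)^{-4}$ on $4\mathbf B$. The polynomial
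$$h_0(\mathbf x):=\int(\chi\tilde\varphi)(\mathbf z)K(\mathbf x-\mathbf z)\,d\mathbf z$$
has degree at most $4nm$. On $\mathbf B$ it equals $\int_{4\mathbf B}(\chi\tilde\varphi)(\mathbf x-\mathbf z)K(\mathbf z)\,d\mathbf z$. Hence $\|h_0-\varphi\|\le C/m$ and $L(h_0)\le C$.

Integration by parts gives
$$\nabla^2h_0(\mathbf x)=\int_{2\mathbf B}\nabla^2\tilde\varphi(\mathbf z)K(\mathbf x-\mathbf z)\,d\mathbf z+E(\mathbf x),$$
where $E$ is the contribution of $3\mathbf B\setminus2\mathbf B$, so that $\|E\|\le Cm\cdot m^{-3}$. If $\varphi$ is convex, the integral is SOS. Then $h:=h_0+\|E\|\,|\mathbf x|^2$ has $\nabla^2h\in Q_{Cm}$, by Lemma 3(a). It remains to take $m$ comparable to a small multiple of $N$. ∎

Let $\hat f$ be the convex envelope of $f$ on $\mathbf B$, that is, its largest convex underestimator.

*Lemma 5:* The function $\hat f$ is $\sqrt nL(f)$-Lipschitz. If $(d,k)$ is admissible and $k\ge2C_1\deg f$, then
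$$e_{dk}(f)\le\|\hat f-f_{dk}\|_1\le CL(f)/d.$$

*Proof:* Constant $f$ being trivial, assume $L(f)=1$. Recall that $\hat f(\mathbf x)$ is the minimum of $\mathbb Ef(X)$ over random vectors $X\in\mathbf B$ with mean $\mathbf x$. To raise the $i$th mean by $t\in(0,1-x_i]$, replace $X_i$ with $X_i+t(1-X_i)/(1-x_i)$. This moves $X$ by $t$ on average and keeps it in $\mathbf B$. Lowering a mean is symmetric. So $\hat f$ is 1-Lipschitz in each coordinate.

Let $N=\min(d,\lfloor k/C_1\rfloor)$, so that $N\ge\max(2,cd)$. Lemma 4 and a constant shift give $h\in\mathbb R[\mathbf x]_N$ with $0\le\hat f-h\le C/N$, $L(h)\le C$ and $\nabla^2h\in Q_{k-1}$. By Lemma 3(b) applied to $f-h$, the polynomial $h-C/k$ is feasible in (3). Both inequalities follow, since $f_{dk}\le\hat f$ and $f_d^*\le\hat f$. ∎

### D. Averaging over homotheties

Fix an integer $D\ge2$. Let $\Xi\in\mathbf B$ have independent coordinates with density
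$$\frac1{2\log(D+1)\,(1-|t|+1/D)},\qquad|t|\le1,$$
and define
$$\mathcal Ap(\mathbf x):=\mathbb E\,p\big(\mathbf x+(\Xi-\mathbf x)/D\big).$$
The operator $\mathcal A$ preserves nonnegativity and convexity on $\mathbf B$. It increases neither the degree nor $\|\cdot\|$. Each homothety maps $\mathbf B$ onto a sub-box of measure at least $1-n/D$. Therefore
$$\nabla^2\mathcal Ap=\Big(1-\frac1D\Big)^2\mathcal A\nabla^2p,\qquad\|\mathcal Ap-p\|\le\frac{2\sqrt n\,L(p)}D,\qquad\Big|\int(\mathcal Ap-p)\,d\lambda\Big|\le\frac{2n\|p\|}D.\tag{6}$$

From now on, $\mathcal J$ is taken with $\ell=\lceil5\log_2D\rceil$, so that $2^{-\ell}\le D^{-5}$. The next lemma controls its error pointwise by $\mathcal A$.

*Lemma 6:* There is $C_2=C_2(n)$ such that, if $\tau:=C_2\ell^{3n+4}D^2/m^2\le1/16$, then every $p\in\mathbb R[\mathbf x]_D$ satisfies
$$|p-\mathcal Jp|\le\tau\big(\mathcal A|p|+D^{-5}\|p\|\big)\quad\text{on }\mathbf B.$$

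*Proof:* Fix $\mathbf x\in\mathbf B$. By symmetry we may assume $x_i\le0$ for all $i$. Put
$$r_i=\frac{\sqrt{1-|x_i|}+1/D}{2D},\qquad P(\zeta)=p(x_1+r_1\zeta_1,\dots,x_n+r_n\zeta_n),$$
$$M=\int_{[0,1]^n}|P|\,d\zeta+2^{-\ell}\|p\|.$$

*Comparison of $M$ with $\mathcal A|p|$.* A point $\zeta\in[0,1]^n$ corresponds to $\Xi_i=x_i+Dr_i\zeta_i\in[-1,1]$. There $1-|\Xi_i|+1/D\le3Dr_i$. Hence $\int_{[0,1]^n}|P|\le(6\log(D+1))^n\mathcal A|p|(\mathbf x)$, and
$$M\le C\ell^n\big(\mathcal A|p|(\mathbf x)+D^{-5}\|p\|\big).\tag{7}$$

*Derivatives of $P$.* For $b\ge0$ and $\omega\in\mathbb C$,
$$|b+\omega|\le b+\operatorname{Re}\omega+\min\big(2|\omega|,\,|\omega|^2/(2b)\big).$$
If $b=1\pm x_i$ and $|\omega|\le4r_i$, the minimum is at most $8/D^2$. So $z=x_i+\omega$ satisfies $|z-1|+|z+1|\le2+16/D^2$. The growth inequality gives $|P|\le e^{4n}\|p\|$ on the complex polydisc of radius 4.

Let $P_\ell$ be the Taylor polynomial of $P$ of degree $\ell$ at 0. By Cauchy's estimates, $P-P_\ell$ and its derivatives up to order two are at most $C2^{-\ell}\|p\|$ on $[-1,1]^n$. Nikolskii's inequality then gives $|P_\ell|\le C\ell^{2n}M$ on $[0,1]^n$. By the growth inequality, this bound extends to $[-\ell^{-2},1]^n$. Markov's inequality now yields
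$$|\nabla P|\le C\ell^{2n+2}M,\qquad|\nabla^2P|\le C\ell^{2n+4}M\qquad\text{on }[-\ell^{-2},\ell^{-2}]^n.\tag{8}$$

*The displacement.* Let $Z_i=(Y_i-x_i)/r_i$, so that $\mathcal Jp(\mathbf x)=\mathbb EP(Z)$. The hypothesis implies $m\ge\sqrt{C_2}\,D\ell^2$. We have $r_i\ge1/(2D^2)$ and
$$\sin^2\theta_i\le2(1-|x_i|)+2/m^2\le8D^2r_i^2.$$
Thus $|Z_i|\le C(D|\xi_i|+D^2\xi_i^2+D^2/m^2)$. Also $\mathbb EY_i=(x_i/a)\,\mathbb E\cos\xi_i$. By (5),
$$|\mathbb EZ|+\mathbb E|Z|^2\le CD^2/m^2.$$

Let $\Omega$ be the event $\max_i|Z_i|>\ell^{-2}$. For large $C_2$, it forces $m|\xi_i|>t:=cm/(D\ell^2)\ge10$ for some $i$. By (5) again,
$$\mathbb P(\Omega)\le n(5/t)^2\,2^{-(2\ell-3)}\le C\ell^42^{-\ell}D^2/m^2.$$

Finally,
$$|P(Z)-P(0)-\nabla P(0)'Z|\le C\ell^{2n+4}M|Z|^2+2\|p\|\mathbf 1_\Omega.$$
Outside $\Omega$ this is Taylor's formula with (8). On $\Omega$ it follows from (8), $Y\in\mathbf B$ and $|Z|\le\ell^2|Z|^2$. Taking expectations gives $|\mathcal Jp(\mathbf x)-p(\mathbf x)|\le C\ell^{2n+4}MD^2/m^2$, and (7) concludes the proof. ∎

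*Lemma 7:* Let $\tau\le1/16$ be as in Lemma 6. Let $G$ be a matrix polynomial of degree at most $D$ such that, on $\mathbf B$,
$$G\succeq0\qquad\text{and}\qquad G\succeq2\tau\big(\mathcal AG+D^{-5}\|G\|I\big).\tag{9}$$
Then $G\in Q_{Cm\ell}$.

*Proof:* Let $\mathcal R=\mathrm{Id}-\mathcal J$, and let $p=\mathbf y'G\mathbf y$ for a unit vector $\mathbf y$. Lemma 6, (9) and induction give $|\mathcal R^jp|\le2^{-j}p$ on $\mathbf B$. So $G_0:=\sum_{j\ge0}\mathcal R^jG$ converges to a matrix polynomial, and
$$\mathbf y'G_0\mathbf y\ge p-\sum_{j\ge1}2^{-j}p=0\quad\text{on }\mathbf B.$$
Since $G=\mathcal JG_0$, Lemma 2 applies. ∎

### E. Proof of Theorem 1

Assume $L(f)=1$ and $f(0)=0$, so that $\|f\|\le\sqrt n$. Then $\int f_d^*\,d\lambda\ge-\sqrt n$, and (2) applied to $\sqrt n-f_d^*$ gives $\|f_d^*\|\le C$. Put $\kappa=(3n+6)/2$, and let $C_3=C_3(n)$ be large.

*Case 1: $k\ge C_3D(\log D)^\kappa$.* In this case $D$ may be any integer with $D\ge\max(d,\deg f)$. Take the largest $m$ for which Lemma 7 gives membership in $Q_{k-1}$. Then
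$$\tau\le CD^2(\log D)^{2\kappa}/k^2\le1/16.$$
With $\mu=8\tau\le1/2$, define
$$h_1=(1-\mu)\sum_{j\ge0}\mu^j\mathcal A^jf_d^*,\qquad f_1=(1-\mu)\sum_{j\ge0}\mu^j\mathcal A^jf.$$
The polynomial $h_1$ has degree at most $d$. Both $G_1:=\nabla^2h_1$ and $p_1:=f_1-h_1$ are positive semidefinite on $\mathbf B$.

We have $h_1=(1-\mu)f_d^*+\mu\mathcal Ah_1$, and similarly for $f_1$. Since $(1-1/D)^2\ge1/4$, (6) gives
$$G_1\succeq2\tau\mathcal AG_1,\qquad p_1\ge2\tau\mathcal Ap_1\qquad\text{on }\mathbf B.$$
By Markov's inequality, $\|G_1\|+\|p_1\|\le CD^4$. Telescoping in (6), with $(1-\mu)\sum_jj\mu^j\le2\mu$, gives
$$\|f-f_1\|\le C\tau/D,\qquad\Big|\int(f_d^*-h_1)\,d\lambda\Big|\le C\tau/D.$$

Let $\epsilon=C_4\tau/D$, with $C_4=C_4(n)$ large. Then $G_1+\epsilon I$ and $p_1+\epsilon$ satisfy (9), because
$$4\tau\epsilon+2\tau D^{-5}\cdot CD^4\le\epsilon.$$
The polynomial $p_2:=f-f_1+2\epsilon$ takes values in $[\epsilon,3\epsilon]$ on $\mathbf B$. It also satisfies (9), because $12\tau\le1$. By Lemma 7, all three belong to $Q_{k-1}$.

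Now set $h=h_1-3\epsilon-\frac\epsilon2\sum_{j=1}^ng_j\in\mathbb R[\mathbf x]_d$. Then
$$\nabla^2h=G_1+\epsilon I,\qquad f-h=(p_1+\epsilon)+p_2+\frac\epsilon2\sum_{j=1}^ng_j.$$
So $h$ is feasible in (3), and $e_{dk}(f)\le C\tau/D$. This is (4).

*Case 2: $k<C_3D(\log D)^\kappa$.* For bounded $k$, (4) follows from Lemma 5. Otherwise let $N=\lfloor k/(C_3(\log k)^\kappa)\rfloor$, so that $2\le N\le k/C_1$. Here $\log k\le C\log D$, and so $1/N\le CD(\log D)^{2\kappa}/k^2$. It therefore suffices to prove $e_{dk}(f)\le C/N$.

If $d\ge N$, this follows from Lemma 5. If $d<N$, Lemmas 4 and 3(b) give, after a constant shift, some $\tilde f\in\mathbb R[\mathbf x]_N$ with
$$L(\tilde f)\le C,\qquad\|f-\tilde f\|\le C/N,\qquad f-\tilde f\in Q_k.$$
Every polynomial that is feasible in (3) for $\tilde f$ is feasible for $f$, and $f_d^*-C/N$ underestimates $\tilde f$. Hence $e_{dk}(f)\le e_{dk}(\tilde f)+C/N$. Case 1 applies to $\tilde f$ with $N$ in place of $D$, and gives $e_{dk}(\tilde f)\le C/N$. ∎

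## IV. Comparing with lower bounds and with the convex envelope

### A. A local obstruction

In Sections IV-A and IV-B, $\mathbf w\in\mathbb R^\nu$ with $\nu\in\{3,4\}$, and $\mathbf W=[-\frac14,\frac14]^\nu$.

*Lemma 8:* Let $p$ be a polynomial in $\mathbf w$ of degree at most $N$, $N\ge1$, with values in any Euclidean space. For every integer $b\ge0$ and $|\beta|\le4$,
$$|\partial^\beta p(0)|\le C_b\,N^{|\beta|+\nu}\int_{\mathbf W}|p(\mathbf w)|\,(1+N|\mathbf w|)^{-b}\,d\mathbf w,$$
where $C_b$ depends only on $b$.

*Proof:* Pairing with a unit vector reduces to scalar $p$. For $b=0$, use the interior Nikolskii and Bernstein inequalities in each variable.

For $b>0$, apply this case to $pV$, where $V=\prod_iS_m(w_i)^{2b}$ and $m\in\{N,N+1\}$ is odd. By (1), $V(0)=1$ and $|V|\le C_b(1+N|\mathbf w|)^{-b}$ on $\mathbf W$. By Bernstein's inequality, $|\partial^\beta V(0)|\le C_bN^{|\beta|}$. Leibniz's rule and induction on $|\beta|$ finish the proof. ∎

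*Lemma 9:* Let $q$ be a quartic in $\mathbf w$ whose Hessian is not SOS, and let $M\ge1$. There is $\gamma=\gamma(q,M)\in(0,1)$ with the following property. For $k\ge1$, put $\delta=\gamma/k$ and $q_k(\mathbf w)=\delta^4q(\mathbf w/\delta)$. Then no $\nu\times\nu$ matrix $G\in Q_k$ satisfies both
$$|G(\mathbf w)|\le Mk^{-2}(1+k|\mathbf w|)^6\quad\text{on }\mathbf W,\tag{10}$$
$$|\partial^\beta(G-\nabla^2q_k)(0)|\le\gamma^3k^{|\beta|-2}\quad\text{for }|\beta|\le2.\tag{11}$$

*Proof:* In this proof the constants depend only on $q$ and $M$. Suppose that $G=\sum_jg_jA_j'A_j$ satisfies (10) and (11). Stack the $A_j$ in one matrix $V$, and let $V_i$ be its homogeneous part of degree $i$. We measure these matrices in the Frobenius norm.

Since $g_j\ge1/2$ on $\mathbf W$, (10) gives $|V(\mathbf w)|\le Ck^{-1}(1+k|\mathbf w|)^3$ there. By Lemma 8 with $b=\nu+4$, the coefficients of $V_2$ are at most $Ck$. By (11), $|V_0|^2=\operatorname{tr}G(0)\le C\delta^2$.

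The Taylor polynomial of $G$ of order two at 0 is $(V_0+V_1)'(V_0+V_1)+E$, where
$$E=V_0'V_2+V_2'V_0-\sum_{j\ge1}w_j^2A_j(0)'A_j(0).$$
The matrix $E$ is homogeneous quadratic, with coefficients at most $C(\delta k+\delta^2)\le C\gamma$.

Replace $\mathbf w$ with $\delta\mathbf w$ and divide by $\delta^2$. This leaves $E$ unchanged and turns $\nabla^2q_k$ into $\nabla^2q$. The bounds in (11) become $\gamma^{1+|\beta|}\le\gamma$. So $\nabla^2q$ is within $C\gamma$ of the closed cone of SOS matrices of degree at most two. This is impossible for small $\gamma$. ∎

### B. Comparison with the worst case

***Theorem 2:*** *There is an absolute constant $c>0$ such that the following holds whenever $2k\ge d\ge4$.*

*(a) If $n\ge3$, there is a convex quartic $f$ with $L(f)\le1$ and $e_{dk}(f)\ge c\,d^{-6}k^{-2}$. If $n\ge4$, the same $f$ serves for all $d$ and $k$.*

*(b) If $n\ge5$, there is $f\in\mathbb R[\mathbf x]_d$, convex on $\mathbf B$ and depending on $d$ and $k$, with $L(f)\le1$ and*
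$$e_{dk}(f)\ge\frac{c\,d}{k^2(\log k)^7}.$$

*Proof:* Our examples are convex on $\mathbf B$ and have degree at most $d$. So $f_d^*=f$ and $e:=e_{dk}(f)=\|f-f_{dk}\|_1$. By homogeneity, it is enough to have $L(f)\le C$.

If $f$ does not involve some variables, integrating them out of a feasible point of (3) gives a feasible point in lower dimension with the same integral. So it suffices to treat $n=3,4$ in (a) and $n=5$ in (b).

(a) Let $n=\nu$ and take $q$ from Proposition 2. For every $\gamma<1$,
$$|\nabla^2q_k(\mathbf w)|\le M_0k^{-2}(1+k|\mathbf w|)^2,\tag{12}$$
with $M_0$ depending only on $q$. Take $\gamma$ from Lemma 9 with $M=M_0+1$, and let $f=q_k$. Then $L(f)\le C$. If $\nu=4$, then $f=q$, because $q$ is a form.

Suppose that $e\le c_1d^{-\nu-2}k^{-2}$. Apply Lemma 8 with $b=0$, centered at any $\mathbf w\in\mathbf W$. As $d\le2k$, we get
$$|\partial^\beta\nabla^2(f-f_{dk})(\mathbf w)|\le Cc_1k^{|\beta|-2},\qquad|\beta|\le2.$$
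For small $c_1$, the matrix $G=\nabla^2f_{dk}\in Q_k$ then satisfies (10) and (11), a contradiction.

(b) Let $q$ be the form on $\mathbb R^4$ from Proposition 2. Adding a small multiple of $|\mathbf w|^4$ makes it positive definite. It remains convex, and its Hessian remains non-SOS by closedness. Fix $M$ and $\gamma$ for this form as in (a).

We will choose a small constant $c_1$, and then a large constant $C_5\ge2$. The constants $C,c$ below depend on neither. Put
$$s=\frac{C_5\log k}d,\qquad\text{so that }sd\ge1.$$
If $s>1/2$, then $d^{-6}\ge d/(2C_5\log k)^7$ and (a) suffices. So assume $s\le1/2$.

*Construction of $f$.* Write $\mathbf x=(x_1,\mathbf w)$ and $\mathbf z=(-1-s,0)$, and let
$$F(\mathbf x)=\big((x_1+1+s)^4+q(\mathbf w)\big)^{1/4}.$$
The fourth root of a positive definite convex quartic form is a norm. So $F$ is convex, $L(F)\le C$, and $F$ is linear along rays issuing from $\mathbf z$.

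On $\mathbf B$ we have $|\mathbf x-\mathbf z|\ge s$. The radicand therefore has positive real part within complex distance $cs$ of $\mathbf B$, and $F$ is holomorphic and bounded by $C$ there. Consequently its Chebyshev coefficient of index $\alpha$ is at most $Ce^{-cs|\alpha|}$. By Markov's inequality, truncation at total degree $d$ changes the derivatives of order at most four by at most
$$C\sum_{j>d}j^{12}e^{-csj}\le Cs^{-13}e^{-csd/2}\le Ck^{13-cC_5/2}.$$
Adding a multiple of $|\mathbf x|^2$ of this size restores convexity on $\mathbf B$. Given $c_1$, we can thus fix $C_5$, independently of $d$ and $k\ge2$, and obtain $f\in\mathbb R[\mathbf x]_d$, convex on $\mathbf B$, with
$$\|\partial^\beta(f-F)\|\le\epsilon:=c_1k^{-2}(sd)^{-7},\qquad|\beta|\le4.\tag{13}$$
In particular $L(f)\le C$. We show that $e>d\epsilon$, which proves (b). Suppose instead that $e\le d\epsilon$.

*Propagation along rays.* The function $v=F+\epsilon-f_{dk}$ is concave along the rays from $\mathbf z$, inside $\mathbf B$. It satisfies $v\ge f-f_{dk}\ge0$ and $\int v\,d\lambda\le3d\epsilon$. Let $u(\mathbf w)=(f-f_{dk})(-1,\mathbf w)$.

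For $\mathbf w\in2\mathbf W$ put $R=1/\max(s,|\mathbf w|_\infty)\ge2$. For $1\le t\le R$, the point $\mathbf z+t(s,\mathbf w)$ lies in $\mathbf B$, and concavity gives
$$v\big(\mathbf z+t(s,\mathbf w)\big)\ge(1-t/R)\,u(\mathbf w).$$
The map $(t,\mathbf w)\mapsto\mathbf z+t(s,\mathbf w)$ is injective with Jacobian $st^4$. Moreover,
$$\int_1^R(1-t/R)\,st^4\,dt\ge csR^5\ge cs^{-4}(1+d|\mathbf w|)^{-5}.$$
It follows that
$$\int_{2\mathbf W}u(\mathbf w)(1+d|\mathbf w|)^{-5}\,d\mathbf w\le Cs^4d\epsilon=Cc_1s^{-3}d^{-6}k^{-2}.$$
Apply Lemma 8 with $b=5$, centered at $\mathbf w\in\mathbf W$, and use $1+d|\tilde{\mathbf w}|\le(1+d|\mathbf w|)(1+d|\tilde{\mathbf w}-\mathbf w|)$. This yields
$$s^3|\partial^\beta u(\mathbf w)|\le Cc_1d^{|\beta|-2}k^{-2}(1+d|\mathbf w|)^5,\qquad|\beta|\le4.\tag{14}$$

*The contradiction.* Let
$$G=4s^3\nabla_{\mathbf w}^2f_{dk}(-1,\mathbf w),\qquad H=4s^3\nabla_{\mathbf w}^2F(-1,\mathbf w).$$
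Restricting the certificate of $\nabla^2f_{dk}$ shows that $G\in Q_k$. Differentiating $F(-1,\mathbf w)=(s^4+q)^{1/4}$ shows that $0\preceq H\preceq\nabla^2q$, and that $H$ and $\nabla^2q$ agree to order two at 0. By (13), (14) and $d\le2k$,
$$|\partial^\beta(G-H)(\mathbf w)|\le Cc_1k^{|\beta|-2}(1+k|\mathbf w|)^5,\qquad\mathbf w\in\mathbf W,\ |\beta|\le2.$$
Since $q_k=q$, this and (12) show that $G$ satisfies (10) and (11) when $c_1$ is small. This contradicts Lemma 9. ∎

Let $E_n(d,k)$ be the supremum of $e_{dk}(f)$ over $f\in\mathbb R[\mathbf x]_d$ with $L(f)\le1$. For $n\ge5$, $d\ge4$ and $k\ge Cd$, Theorems 1 and 2 give
$$\frac{c\,d}{k^2(\log k)^7}\ \le\ E_n(d,k)\ \le\ \frac{C\,d\,(\log d)^{3n+6}}{k^2}.$$
For $n\ge3$ and fixed $d\ge4$ they give $E_n(d,k)=\Theta(k^{-2})$, with no logarithmic loss. For $n\ge4$, a single quartic attains this rate.

### C. Comparison with the convex envelope

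***Theorem 3:*** *If $(d,k)$ is admissible and $k\ge C\deg f$, then*
$$\|\hat f-f_{dk}\|_1\le\frac{CL(f)}d,\qquad0\le\min_{\mathbf B}f-\min_{\mathbf B}f_{dk}\le\|\hat f-f_{dk}\|\le\frac{CL(f)}{d^{1/(n+1)}}.$$
*The $L_1$-rate is optimal for $n\ge2$: if $f=x_1x_2$, every convex underestimator $h\in\mathbb R[\mathbf x]_d$ satisfies $\|\hat f-h\|_1\ge c/d$.*

*Proof:* The first bound is Lemma 5. Assume $L(f)=1$, and let $\hat f-f_{dk}$ attain its maximum $b$ at $\mathbf z$. Put $t=\min(\frac12,\frac b{8n})$. Each $\mathbf x\in\mathbf z+t(\mathbf B-\mathbf z)$ is the midpoint of $\mathbf z$ and some $\tilde{\mathbf x}\in\mathbf B$. By convexity and the Lipschitz bound of Lemma 5,
$$f_{dk}(\mathbf x)\le\tfrac12(\hat f(\mathbf z)-b)+\tfrac12\hat f(\tilde{\mathbf x})\le\hat f(\mathbf x)-\tfrac b2+2nt\le\hat f(\mathbf x)-\tfrac b4.$$
So $bt^n\le C/d$, which gives the uniform bound. The bound on the minima follows from $\min_{\mathbf B}\hat f=\min_{\mathbf B}f$.

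For $f=x_1x_2$, the envelope is $\hat f=|x_1+x_2|-1$ [16]. The function $\hat f-h$ is nonnegative and concave on each of the two halves $\pm(x_1+x_2)\ge0$ of $\mathbf B$. By (2), $\|\hat f-h\|\le C\|\hat f-h\|_1$. By a theorem of Bernstein [15], $|t|$ is at uniform distance at least $c/d$ from $\mathbb R[t]_d$ on $[-1,1]$. Restricting to $x_1=x_2=t$ gives $\|\hat f-h\|\ge c/d$. ∎

For fixed $f$, only finitely many admissible pairs violate $k\ge C\deg f$. So the bounds of Theorem 3 hold for all admissible pairs, with a constant $C_f$ depending on $f$. In particular, the whole sequence of lowest-order solutions converges uniformly to $\hat f$ as $d\to\infty$. Likewise, all admissible pairs satisfy
$$e_{dk}(f)\le C_f\min\Big(\frac1d,\ \frac{d(\log d)^{3n+6}}{k^2}\Big),$$
so the convergence of values in [1, Theorem 1] is uniform in $d\ge2$.

## V. Conclusion

For $n\ge3$ and fixed $d\ge4$, the hierarchy of Lasserre and Thanh converges at the worst-case rate $\Theta(k^{-2})$. For $n\ge5$, $d\ge4$ and $k\ge C_nd$, its worst-case error on 1-Lipschitz polynomials of degree at most $d$ is $d/k^2$, up to logarithmic factors. When the goal is the convex envelope and $n\ge2$, the lowest order already achieves the best possible worst-case $L_1$-rate $1/d$.

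We have not determined the exact logarithmic factors, the optimal exponent of $k$ for $n=2$, or the optimal dependence on $d$ for $2\le n\le4$.
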